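# On Second-Order Minimax Filtering over Ellipsoids in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

A periodic signal from a Sobolev ellipsoid of integer order $s+1\ge2$ is observed in small Brownian bridge noise, and the loss is the uniform norm. We find the second-order term of the minimax risk with its exact constant. The constant is expressed through an extremal problem for the three-dimensional Bessel process, which we do not solve in closed form. Linear filters with decreasing weights in $[0,1]$ achieve only a vanishing fraction of the optimal gain. For periodic Sobolev densities of integer smoothness $s\ge2$ we also obtain the exact second-order term in the Dvoretzky–Kiefer–Wolfowitz minimax theorem for the mean Kolmogorov distance.

*Key words:* ellipsoid, uniform norm, second-order asymptotics, distribution function, Bessel process.

## 1 Introduction

Consider the observation

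$$Y(t)=\theta(t)+\epsilon B(t),\qquad 0\le t\le1, \tag{1}$$

where $B$ is a Brownian bridge, $\epsilon\to0$, and $\theta$ belongs to

$$\Theta(Q)=\Big\{\theta\ \text{1-periodic}:\ \theta(0)=0,\ \int_0^1|\theta^{(s+1)}|^2\le Q\Big\}. \tag{2}$$

Here $s\ge1$ is an integer. This is the Gaussian counterpart of estimating a distribution function whose density has $s$ derivatives. In the trigonometric basis it reads $Y_k=\theta_k+\epsilon\sigma_k\xi_k$, $\sum a_k^2\theta_k^2\le Q$, with $\sigma_k\asymp k^{-1}$ and $a_k\asymp k^{s+1}$. Throughout,

$$\gamma=\frac1{4s+2},\qquad h=\epsilon^{2/(2s+1)},\qquad T=h^{-1},$$

and $\|\cdot\|$ is the uniform norm.

For quadratic loss, Pinsker [12] found the first term of the minimax risk over ellipsoids, and Belitser and Levit [3] studied the second. In the present case ([3], Example 1, $\delta=-1$) the estimator $Y$ is already minimax to first order. Smoothness reduces the risk by a fraction of order $h$, and a linear filter achieves this reduction with the best constant. Golubev and Levit [9] treated distribution functions; see also Reiss [13] and, for recent higher-order expansions, Allard [1]. These results all concern quadratic losses.

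The classical loss for a distribution function is the uniform norm. Dvoretzky, Kiefer and Wolfowitz [7] proved that the empirical distribution function is first-order minimax for it. Suitably smoothed estimators are equivalent to it at first order [8], so only the second term can measure the value of smoothing. We know of no published determination of this term. The sharp uniform-norm constants of Korostelev [11] and Donoho [6] are first-order constants, in problems with slower than parametric rates.

In this article we determine the second term exactly, for the model (1)–(2) in Theorem 3 and, when $s\ge2$, for an independent sample in Theorem 4. The relative gain has order $\sqrt h$, and it is attained by a nonlinear local correction of $Y$.

We use the fact that Brownian motion near its maximum looks like a Bessel process, as Asmussen, Glynn and Pitman [2] did for discretization errors. The main difficulty is the lower bound. The loss is not additive over coordinates, so one must show that an estimator gains nothing by using the data globally. This is done by an ergodic argument (Lemma 3).

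## 2 The local extremal problem

Let $R$ be the two-sided Bessel process: $R(u)$ and $R(-u)$, $u\ge0$, are the norms of two independent three-dimensional Brownian motions started at zero. Generalized functions are regarded as elements of the Polish space $\mathcal H=H^{-s-2}_{\rm loc}(\mathbb R)$, and $S_uy=y(u+\cdot)$. A random element is *symmetric* if it has the same law as its negative.

A *triple* $(g,R,U)$ consists of $R$, a stationary symmetric process $g$ independent of $R$, and an arbitrary real random variable $U$. Its *energy* is $\mathbf E\int_0^1g^2$ and its *cost* is $\mathbf ER(U)$. It is *balanced* if $S_U(g-R^{(s+1)})$ is symmetric. Define

$$\kappa=\kappa_s=\inf\{\mathbf ER(U):\ (g,R,U)\ \text{is balanced and has energy}\le1\}. \tag{3}$$

Here $-R$ represents the noise near its peak, and $g$ the derivative $\theta^{(s+1)}$. Balance means that, seen from the point $U$, a peak of the noise cannot be told from a trough. The cost is the mean depth of that point.

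Brownian scaling of time by $a$ multiplies the cost by $a^{1/2}$ and the energy by $a^{-2s-1}$. Hence the infimum under the constraint "energy $\le q$" is $\kappa q^{-\gamma}$.

Extend $B_T(u)=\sqrt TB(u/T)$ periodically, and let $\tau_+$ be its maximum point. By [14] and [4], $\tau_+$ is uniform and independent of

$$R_T=B_T(\tau_+)-B_T(\tau_++\cdot),$$

which is a Brownian excursion of length $T$, that is, the norm of a three-dimensional bridge. Each half of $R_T$ has density at most $2^{3/2}$ with respect to the Bessel process. A Bessel process started at $z>a$ reaches $a$ with probability $a/z$. Therefore, for $X=R$ and for $X=R_T$,

$$\mathbf P\Big\{\inf_{|u|\ge r}X(u)\le a\Big\}\le Car^{-1/2}. \tag{4}$$

For $R_T$, points are represented in $[-T/2,T/2]$.

**Lemma 1.** *Let $X=R$ or $X=R_T$, and let $U$ be any random point with $\mathbf EX(U)\le c$. Then, for $r>0$ and $\delta\le1$,*

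$$\mathbf P\{|U|>r\}\le Cr^{-1/4}\big(\mathbf E[X(U);|U|>r]\big)^{1/2},\qquad \mathbf E\sup_{|u|\le\delta}|X(U+u)-X(U)|\le C(c)\delta^{1/4}.$$

*Proof.* By (4), the probability is at most $a^{-1}\mathbf E[X(U);|U|>r]+Car^{-1/2}$. Minimize over $a$.

The $1/4$-Hölder constants $H_j$ of $X$ on $[j-2,j+2]$ are bounded in $L_6$. Splitting according to the dyadic size of $|U|$ and using Hölder's inequality, we get $\mathbf EH_{\lfloor U\rfloor}\le C(c)\sum_{k\ge0}2^{k/6}2^{-5k/24}<\infty$. □

A *rule* is a functional $\Delta(y)=\phi(\langle y,e_1\rangle,\dots,\langle y,e_k\rangle)$, where $e_i\in C_c^\infty(\mathbb R)$ and $\phi$ is odd, bounded and Lipschitz.

**Theorem 1.** *We have $0<\kappa<\infty$. Moreover, the following hold for all $\eta,q>0$.*

*(i) There is a balanced triple of cost at most $\kappa q^{-\gamma}+\eta$ for which, almost surely,*

$$\lim_{L\to\infty}\frac1L\int_0^Lg=0,\qquad\lim_{L\to\infty}\frac1L\int_0^Lg^2\le q. \tag{5}$$

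*(ii) There is a rule $\Delta$ such that every stationary symmetric $g$ independent of $R$ satisfies*

$$\mathbf E\inf_u\big\{R(u)-\Delta(S_u(g-R^{(s+1)}))\big\}\ge(1+\gamma)\kappa-\gamma\kappa\,\mathbf E\int_0^1g^2-\eta. \tag{6}$$

*Proof.* A balanced triple of finite cost and energy is constructed in Step 1 of the proof of Theorem 2, which does not use the present theorem. So $\kappa<\infty$.

The laws of triples form a convex, weakly closed set, and so do the laws of balanced triples. Cost and energy are affine and lower semicontinuous. Bounded energy makes $g$ tight in $\mathcal H$, and bounded cost makes $U$ tight by Lemma 1. Thus the laws with bounded cost and energy form a compact set.

If $\kappa=0$, compactness gives a balanced triple of finite energy with $U=0$. Then $\mathbf ER^{(s+1)}=0$. This is false, since $\mathbf ER(u)=c\sqrt{|u|}$ is not a polynomial.

(i) Denote the two ergodic limits in (5) by $m$ and $\mathcal E(g)$. We first show that they are shift-invariant functions of $y=g-R^{(s+1)}$, odd and even respectively.

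On $(0,\infty)$, $R$ is a Brownian motion with drift $1/R$, and this drift tends to zero. For a mollifier $e$, the process $R^{(s+1)}*e$ therefore differs by $o(1)$ at $+\infty$ from a centred stationary Gaussian process with finite range of dependence, independent of $g$. So the long-run averages of $y*e$ and $(y*e)^2$ are $m$ and $\mathcal E(g*e)+c_e$, with $c_e$ nonrandom. Finally, $\mathcal E(g*e)\to\mathcal E(g)$ almost surely along a suitable sequence of mollifiers.

It follows that subtracting $m$ from $g$ preserves balance, as does conditioning on $\mathcal E(g)\in[k\eta,(k+1)\eta)$. Let $\kappa'$ be the infimum of the cost under (5) with $q=1$. By scaling and Jensen's inequality, a balanced triple of energy at most 1 has cost at least

$$\kappa'\,\mathbf E(\mathcal E(g)+\eta)^{-\gamma}\ge\kappa'(1+\eta)^{-\gamma}.$$

Hence $\kappa'=\kappa$, and scaling gives (i).

(ii) For the law $P$ of a triple with finite cost and energy, put

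$$\mathcal L(P,\Delta)=\text{cost}+\gamma\kappa\cdot\text{energy}-\mathbf E\Delta(S_U(g-R^{(s+1)})).$$

Rules form a linear space containing $\sin\langle y,e\rangle$. So $\sup_\Delta\mathcal L=\infty$ unless $P$ is balanced, and

$$\inf_P\sup_\Delta\mathcal L=\inf_{q>0}(\kappa q^{-\gamma}+\gamma\kappa q)=(1+\gamma)\kappa.$$

The compact sets $\{P:\mathcal L(P,\Delta)\le(1+\gamma)\kappa-\eta\}$ thus have empty intersection, and already finitely many of them do. By finite-dimensional separation, a convex combination $\Delta$ of the corresponding rules satisfies $\mathcal L(P,\Delta)\ge(1+\gamma)\kappa-\eta$ for all $P$. Take for $U$ a minimum point in (6). □

## 3 Second-order minimax estimation

Define the minimax risk

$$r_\epsilon(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat\theta-\theta\|,$$

the infimum being over all estimators. The estimator $Y$ has risk $\epsilon\mathbf E\|B\|=\epsilon\sqrt{\pi/2}\,\log2$.

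Let $\tau$ be the maximum point of $|B|$ and $\iota$ the sign of $B(\tau)$. We have $\iota=1$ exactly when $R_T(-\tau_+)>\frac12\max R_T$. Hence $\tau$ has the density

$$w(t)=2\,\mathbf P\{R_1(t)>\tfrac12\max R_1\},$$

which is continuous on $[0,1]$ and positive on $(0,1)$. For a continuous density $p$ with distribution function $G$, put

$$J(p)=\Big(\int_0^1\big[w(G(t))\,p(t)^{3/2+\gamma}\big]^{1/(1+\gamma)}dt\Big)^{1+\gamma}. \tag{7}$$

We state both bounds in the generality needed for Section 4. The remaining proofs are in the Appendix.

**Theorem 2.** *Let $v$ be positive and continuous on $[0,1]$. Let $\Theta_\epsilon(v,Q)$ consist of the periodic $\theta$ with*

$$\theta(0)=0,\qquad\int_0^1v|\theta^{(s+1)}|^2\le Q,\qquad\|\theta'\|_2\le T^{1/2-s}\log T.$$

*Then*

$$r_\epsilon(\Theta_\epsilon(v,Q))\ge\epsilon\mathbf E\|B\|-\epsilon\sqrt h\Big[\kappa Q^{-\gamma}\Big(\int_0^1(wv^\gamma)^{1/(1+\gamma)}\Big)^{1+\gamma}+o(1)\Big].$$

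Now let $\Delta$ be a rule, $I\subset(0,1)$ a finite union of closed intervals, and $a,b$ positive step functions on $I$. Define a correction, equal to zero off $I$, by

$$C_\epsilon(Y)(t)=\epsilon\sqrt h\,b(t)\,\Delta\Big(\frac{\partial_u^{s+1}\,Y(t+ha(t)u)}{\epsilon\sqrt h\,b(t)}\Big),\qquad t\in I. \tag{8}$$

It is bounded by $C\epsilon\sqrt h$. As a function of $Y$ it is Lipschitz in the uniform norm, with a constant independent of $\epsilon$.

**Proposition 1.** *Let $p_0$ be a continuous density and $Q,\eta>0$. There are $\Delta,I,a,b$ and $r_0>0$ with the following property. Suppose that $\int|\theta_\epsilon^{(s+1)}|^2\le Q$, and that $G_\epsilon$ have continuous densities converging uniformly to some $p$ with $\|p-p_0\|\le r_0$. Then*

$$\mathbf E\|\epsilon B\circ G_\epsilon+C_\epsilon(\theta_\epsilon+\epsilon B\circ G_\epsilon)\|\le\epsilon\mathbf E\|B\|-\epsilon\sqrt h\,\big[\kappa Q^{-\gamma}J(p_0)-\eta+o(1)\big].$$

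Taking $v=1$, $p_0=1$ and the estimator $Y+C_\epsilon(Y)$, we obtain the expansion for the model (1)–(2).

**Theorem 3.** *For every integer $s\ge1$ and every $Q>0$, as $\epsilon\to0$,*

$$r_\epsilon(\Theta(Q))=\epsilon\sqrt{\frac\pi2}\log2-\kappa_s\,Q^{-\frac1{4s+2}}\Big(\int_0^1w^{\frac{4s+2}{4s+3}}\Big)^{\frac{4s+3}{4s+2}}\epsilon^{\frac{2s+2}{2s+1}}(1+o(1)).$$

**Remark 1.** Theorem 1 plays the part of Pinsker's saddle point. Balanced triples supply nearly least favourable priors, and rules supply nearly minimax estimators. The rule in (6) comes from a separation argument and is not explicit. The estimator depends on $s$ and $Q$.

## 4 Examples

**Example 1: a distribution function.** Let $\mathcal F(Q)$ be the set of densities $f$ on $[0,1]$ whose periodic extensions satisfy $\|f^{(s)}\|_2^2\le Q$. The densities may vanish. Given $n$ independent observations with density $f$ and distribution function $F$, put

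$$r_n=\inf_{\hat F}\sup_{f\in\mathcal F(Q)}\mathbf E_f\|\hat F-F\|.$$

**Theorem 4.** *For every integer $s\ge2$ and every $Q>0$, as $n\to\infty$,*

$$r_n=\sqrt{\frac\pi{2n}}\log2-C_s(Q)\,n^{-\frac{s+1}{2s+1}}(1+o(1)),$$

*where*

$$C_s(Q)=\kappa_s\inf_{f\in\mathcal F(Q)}\frac{J(f)}{(Q-\|f^{(s)}\|_2^2)^\gamma}\in(0,\infty).$$

By [10], the empirical distribution function $F_n$ can be coupled with a bridge so that

$$\mathbf E\|F_n-F-n^{-1/2}B\circ F\|\le Cn^{-1}\log n. \tag{9}$$

So $F_n$ needs asymptotically $2C_s(Q)n^{1-\gamma}/\mathbf E\|B\|$ additional observations to reach the risk $r_n$.

**Example 2: linear filters.** Return to (1). Let $x*Y$ be obtained by multiplying the Fourier coefficients of frequency $\pm k$ by weights $1=x_0\ge x_1\ge\dots\ge0$, which may depend on $\epsilon$. Put $\hat\theta_x=x*Y-(x*Y)(0)$. This class includes the Pinsker, projection and periodic spline filters.

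**Proposition 2.** *For any such weights,*

$$\sup_{\theta\in\Theta(Q)}\mathbf E_\theta\|\hat\theta_x-\theta\|\ge\epsilon\mathbf E\|B\|-o(\epsilon\sqrt h).$$

Thus the second-order optimality of linear filtering found in [3] does not carry over to these filters in the uniform norm.

## 5 Appendix: Proofs

**Lemma 2.** *For every $L$, the law of*

$$\big(\tau,\ \iota,\ (\|B_T\|-\iota B_T(T\tau+u))_{|u|\le L}\big)$$

*converges in total variation to that of $(\tau,\iota,R|_{[-L,L]})$ with independent components. If random points $\rho$ and signs $\varsigma$ make $\|B_T\|-\varsigma B_T(\rho)$ tight, then $\mathbf P\{\varsigma=\iota\}\to1$ and $\rho-T\tau$ is tight.*

*Proof.* Up to a probability that vanishes with $a$, the event $\{\iota=1\}$ is determined by $\tau_+$ and the restriction of $R_T$ to $[aT,(1-a)T]$. Given these, the two ends of $R_T$ are independent Bessel bridges. Their initial pieces of length $L$ converge in total variation to Bessel processes. The case $\iota=-1$ is symmetric.

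The second assertion follows from (4) and from $|\max B_T+\min B_T|\to\infty$ in probability. □

The next lemma is the core of the lower bound. In it, $A$ stands for the increments of an arbitrary correction, and shifts act on it by $S_uA=A(u+\cdot)-A(u)$. Let $K$ be a smooth even probability density supported in $[-\delta,\delta]$, $\delta\le1$.

**Lemma 3.** *Let $(g^\circ,R^\circ,U^\circ)$ be a balanced triple of finite cost. Let $g,z\in\mathcal H$, $M,V,A\in C(\mathbb R)$ and $t_0\in\mathbb R$ be random, with $V(0)=A(0)=0$. Put $y=g+z$ and $W=V+M-M(0)$. Assume that $\mathbf EW(t_0)<\infty$ and:*

*(a) $(g,z,M,A)$ is stationary, symmetric and independent of $V$; the process $M$ is Gaussian and is a function of $z$.*

*(b) With $R=W(t_0)-W(t_0+\cdot)$, the pair $(S_{t_0}g,R)$ has the law of $(g^\circ,R^\circ)$; the process $S_{t_0}(z-W^{(s+1)})$ is stationary, symmetric and independent of this pair.*

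*(c) $A$ and $(g,z)$ are conditionally independent given $y$.*

*Then $\Gamma=\sup_u(K*W+A)(u)_+$ satisfies*

$$\mathbf E\Gamma\ge\mathbf EW(t_0)-\mathbf E(K*R^\circ)(U^\circ).$$

*Proof.* Assume $\mathbf E\Gamma<\infty$. Since $W(t_0)=R(-t_0)$, Lemma 1 gives $\mathbf P\{|t_0|>r\}=o(r^{-1/4})$.

*Step 1: growth of $A$.* Put $\psi(u)=\mathbf E|A(u)|$ and $\bar\psi(r)=\sup_{|u|\le r}\psi(u)$. We show that

$$\bar\psi(r)=O(r^{1/4}),\qquad r\to\infty. \tag{10}$$

By stationarity, $\psi$ is even and subadditive. By symmetry, $\psi(u)=2\mathbf EA(u)_+$. Integrating the inequality $A(u)_+\le\Gamma+(K*W(u))_-$ with $V$ fixed, we get

$$\psi(u)\le\Xi+2(K*V(u))_-\quad\text{for all }u, \tag{11}$$

where $\Xi=2\mathbf E[\Gamma|V]+4\mathbf E|M(0)|$ is integrable. In particular $\bar\psi$ is finite.

Let $u_r$ be the minimum point of $R$ on $[r,\infty)$. By Williams' decomposition [15], given $R(r)$ the minimum is uniform on $(0,R(r))$. Given also the minimum, $u_r-r$ is the time at which a Brownian motion started from $R(r)$ hits it. So $(R(u_r),u_r)$ has density at least $cr^{-3/2}$ on $(0,\sqrt r)\times[2r,3r]$. Consequently, for Borel $E\subset[2r,3r]$ and $r\ge1$,

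$$\mathbf P\{u_r\in E,\ R(u_r)\le r^{1/4}\}\ge cr^{-5/4}|E|. \tag{12}$$

Outside an event of probability $o(r^{-1/4})$, we have $|t_0|\le r/64$ and each of the following is at most $r^{1/4}$: the variable $\Xi$, the supremum of $|M|$ on $[-5r,5r]$, and the oscillation of $R$ on any unit subinterval of $[r,4r]$.

Suppose that, in addition, $u_r\in[2r,3r]$ and $R(u_r)\le r^{1/4}$. Since $W(t_0)\ge0$, we get $-K*V(t_0+u_r)\le4r^{1/4}$. By (11) and subadditivity,

$$\psi(u_r)\le9r^{1/4}+\bar\psi(r/64).$$

In view of (12), $\psi$ obeys this bound on all of $[2r,3r]$ except a set of measure $o(r)$. For large $r$, every $u\in[0,r/2]$ is a difference of two nonexceptional points. Hence

$$\bar\psi(r/2)\le18r^{1/4}+2\bar\psi(r/64).$$

As $2\cdot32^{-1/4}<1$, iteration gives (10).

*Step 2: a second point of symmetry.* Attach $U$ to $(S_{t_0}g,R)$ using the conditional law of $U^\circ$, independently of everything else, and put $\xi=t_0+U$. By (b) and balance,

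$$S_\xi y=S_U(S_{t_0}g-R^{(s+1)})+S_US_{t_0}(z-W^{(s+1)})$$

is symmetric. By Lemma 1, $\mathbf P\{|\xi|>r\}=o(r^{-1/4})$.

Let $\Pi(y)$ be the conditional law of $A$ given $y$. By (a), $\Pi$ commutes almost surely with each shift and with the change of sign. It has a version that commutes with all of them on an invariant set of full measure. Indeed, take the essential value of $\pm S_{-u}\Pi(\pm S_uy)$ as a function of $(u,\pm)$, which exists almost surely by Fubini's theorem (cf. [16], Appendix B).

The point $t_0$ is the unique maximum point of $W$. So, by (a) and (c), $A$ and $\xi$ are conditionally independent given $y$. Therefore $S_\xi A$ has conditional law $\Pi(S_\xi y)$ given $S_\xi y$. Writing $\mathbf x=(y,A)$, we conclude that both $\mathbf x$ and $S_\xi\mathbf x$ are symmetric.

*Step 3: $\mathbf EA(\xi)=0$.* By the definition of $\Gamma$,

$$A(\xi)\le\Gamma-W(t_0)+(K*R)(U). \tag{13}$$

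The right side is integrable by Lemma 1.

Construct a Markov chain $\mathbf x_i=(y_i,A_i)=S_{\xi_i}\mathbf x_{i-1}$ as follows. For odd $i$, the pair $(\mathbf x_{i-1},\xi_i)$ has the law of $(\mathbf x,\xi)$. For even $i$, it has the law of $(-S_\xi\mathbf x,-\xi)$. Step 2 shows that the marginals match, and the chain is stationary under shifts of $i$ by 2.

Every increment $A_{i-1}(\xi_i)$ has the law of $A(\xi)$, because $(-S_\xi A)(-\xi)=A(\xi)$. With $\zeta_k=\xi_1+\dots+\xi_{2k}$, we have

$$A_0(\zeta_k)=\sum_{i=1}^{2k}A_{i-1}(\xi_i).$$

Fix $\eta>0$ and put $r=\eta k^4$. Then

$$\mathbf P\{|\zeta_k|>r\}\le2k\,\mathbf E\min(1,|\xi|/r)=k\cdot o(r^{-1/4})\to0.$$

If $|\zeta_k|\le r$, averaging the identity $A_0(\zeta_k)=A_0(u)-A_{2k}(u-\zeta_k)$ over $|u|\le r$ gives

$$|A_0(\zeta_k)|\le\frac1{2r}\int_{-2r}^{2r}(|A_0|+|A_{2k}|).$$

By (10), the right side has mean at most $C\eta^{1/4}k$. Hence $A_0(\zeta_k)/k\to0$ in probability.

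The increments have integrable positive parts. By Birkhoff's theorem, $A_0(\zeta_k)/k$ has an almost sure limit with mean $2\mathbf EA(\xi)$. Thus $\mathbf EA(\xi)=0$, and it remains to take expectations in (13). □

### Proof of Theorem 2

Multiply time by $T$ and all functions by $\sqrt T/\epsilon$. We then observe $Y=\theta+B_T$ on a circle of length $T$, under the constraints

$$\frac1T\int_0^Tv(u/T)\,\theta^{(s+1)}(u)^2du\le Q,\qquad\frac1T\int_0^T\theta'^2\le T\log^2T. \tag{14}$$

We must bound from below the risk minus $\mathbf E\|B_T\|$.

Spectral densities are normalized so that white noise has density 1. On the circle they are evaluated at $\omega=2\pi j/T$, $j\ne0$.

*Step 1: a Gaussian component and a reference point.* Take an even $\lambda\in C_c^\infty$ with $\lambda\ge0$ and $\lambda(0)>0$, and put $\Lambda(\omega)=\lambda(\omega)^2/\omega^2$. Let $Z$ be a centred stationary Gaussian process on the circle, independent of $B_T$, such that $Z'$ has spectral density $\Lambda$. Let $k$ be the Schwartz function with Fourier transform $\lambda^2/(\omega^2+\lambda^2)$. Define

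$$N=(Z+B_T)',\qquad M=(Z+B_T)-k*(Z+B_T),\qquad V=B_T-M+M(0).$$

Regression of each Fourier coefficient shows that $V$ is independent of $N$. The process $M$ is a function of $N$, with spectral density $1/(\omega^2+\lambda^2)$.

Define a point $\rho$ and a sign $\varsigma$ by $\varsigma V(\rho)=\|V\|$. They are independent of $N$, and $\varsigma$ is a fair sign independent of $\rho$. Moreover,

$$0\le d_T:=\|B_T\|-\varsigma B_T(\rho)\le|M(T\tau)|+|M(\rho)|+2|M(0)|.$$

The variables $M(0)$, $M(\rho)$ and $(Z-k*Z)(T\tau)$ are centred Gaussian with bounded variances. At the maximum point of $B_T$ we have $|B_T-k*B_T|\le\int|k|R_T$, and similarly at the minimum point. Since $\mathbf ER_T(u)^2\le3|u|$, it follows that

$$\mathbf Ed_T^2\le C(\lambda). \tag{15}$$

By Lemma 2, $\mathbf P\{\varsigma=\iota\}\to1$ and $\rho-T\tau$ is tight. Applying Lemma 1 at both extreme points of $B_T$, we get

$$\mathbf E|(K*B_T-B_T)(\rho)|\le C\delta^{1/4}. \tag{16}$$

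Consider a weak limit point of

$$\big(\iota Z^{(s+1)}(T\tau+\cdot),\ \|B_T\|-\iota B_T(T\tau+\cdot),\ \rho-T\tau\big).$$

It is a triple of finite energy and, by (15), of finite cost. It is balanced because $\varsigma N^{(s)}(\rho+\cdot)$ is symmetric. This proves that $\kappa<\infty$.

*Step 2: the prior.* Fix $Q'<Q$, and choose $\lambda$ so small that $\|v\|\,\mathbf EZ^{(s+1)}(0)^2\le(\sqrt Q-\sqrt{Q'})^2/8$ for large $T$. Let $q$ be proportional to $(w/v)^{1/(1+\gamma)}$, with $\int vq=Q'$. Then

$$\int_0^1wq^{-\gamma}=Q'^{-\gamma}\Big(\int_0^1(wv^\gamma)^{1/(1+\gamma)}\Big)^{1+\gamma}. \tag{17}$$

Fix $\eta>0$. Choose finitely many smooth functions $0\le\chi_j\le1$ with disjoint supports in $(0,1)$, equal to 1 on open intervals $I_j$. Let $q_j$ be the minimum of $q$ on the support of $\chi_j$. We can arrange that

$$\sum_j\int_{I_j}w\ge1-\eta,\qquad\sum_jq_j^{-\gamma}\int_{I_j}w\le\int_0^1wq^{-\gamma}+\eta. \tag{18}$$

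Take independent processes $g_j$ from the triples of Theorem 1(i) with $q=q_j$.

Let $H$ be the Fourier multiplier $H_0(\ell\omega)$, where $H_0$ is smooth and even, $0\le H_0\le1$, $H_0=0$ near zero, and $H_0=1$ outside $[-1,1]$. Let $L$ be the multiplier $H_0(\ell\omega)/(i\omega)^s$. Write $\chi_j$ also for $\chi_j(\cdot/T)$, and let $[\cdot]_0$ denote subtraction of the average over the circle. For $0<c<1$ put

$$X'=c\Big[\sum_j\chi_jLg_j\Big]_0,\qquad X(0)=0,\qquad\theta=X+Z-Z(0).$$

We must make sure that this cutting and pasting reveals no additional information. To this end we generate the data from stationary observations on the line. Let $y_j=g_j+z_j$, where the $z_j$ are independent centred Gaussian processes with spectral density $\omega^{2s}(1+\Lambda)$.

Let $\beta$ be the Schwartz function with Fourier transform $H_0(\ell\omega)\sqrt{\Lambda(\omega)}$. For periodic $\phi$ of average zero, with $\|\phi\|_2$ taken over one period,

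$$\operatorname{Var}\Big\langle\sum_j\chi_jLz_j,\phi\Big\rangle\le\|\phi\|_2^2+\sum_j\|\beta*(\chi_j\phi)\|_{L_2(\mathbb R)}^2.$$

Since $\chi_j$ is $C/T$-Lipschitz, $\beta*(\chi_j\phi)$ differs from $\chi_j(\beta*\phi)$ by at most $C_\ell\|\phi\|_2/T$ in $L_2(\mathbb R)$. For fixed $\ell$, the variance is therefore at most $(1+o(1))\operatorname{Var}\langle N,\phi\rangle$, uniformly in $\phi$.

Let $\ell\to\infty$ and $c\to1$ sufficiently slowly. We can then realize $N=c[\sum\chi_jLz_j]_0+\tilde N$ with an independent Gaussian $\tilde N$, and take $V$ independent of all these variables. This gives

$$Y'=c\Big[\sum_j\chi_jLy_j\Big]_0+\tilde N. \tag{19}$$

By (5), the spectral measure of $g_j$ has no atom at zero, so $Hg_j\to g_j$ in mean square. Likewise $Hz_j\to z_j$ on test functions. Comparing variances shows that $\tilde N^{(s)}\to0$ locally within $TI_j$. Thus, around any point $Tx$ with $x\in I_j$,

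$$X^{(s+1)}-g_j\to0,\qquad N^{(s)}-z_j\to0\quad\text{in probability in }\mathcal H. \tag{20}$$

By (5) again, the two left sides of (14), evaluated at $X$, are at most $Q'+o_P(1)$ and $O_P(\ell^{2s})$. Condition the $g_j$ on an event of probability tending to one on which these quantities are at most $Q'+o(1)$ and $T$. This preserves the independence of $V$ and changes no weak limit.

We have $\mathbf EZ'(0)^2=O(T)$, and the spectral density of $Z^{(s+1)}$ is bounded. By Gaussian concentration, (14) now fails with probability smaller than any power of $T^{-1}$. An estimator may be truncated at the uniform bound of the class, which is polynomial in $T$. Its Bayes risk is then at most its maximal risk plus $o(1)$.

*Step 3: the local limit.* Take such estimators, and put $D=\hat\theta-Y$, extended periodically. We may assume that

$$e_T=\mathbf E\|B_T+D\|-\mathbf E\|B_T\|$$

is bounded above. Since $D$ is independent of $V$,

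$$\mathbf E\,\varsigma D(\rho)=\mathbf E\,\varsigma(K*D)(\rho)=0. \tag{21}$$

Define $x_T=\rho/T$, $t_T=T\tau-\rho$, and

$$g_T=\varsigma X^{(s+1)}(\rho+\cdot),\qquad z_T=\varsigma N^{(s)}(\rho+\cdot),\qquad M_T=\varsigma M(\rho+\cdot),$$

$$V_T=\varsigma\big(V(\rho+\cdot)-V(\rho)\big),\qquad A_T=\varsigma\big((K*D)(\rho+\cdot)-(K*D)(\rho)\big).$$

Put also $W_T=V_T+M_T-M_T(0)=\varsigma(B_T(\rho+\cdot)-B_T(\rho))$.

All these variables except $A_T$ are tight by the preceding steps. For $A_T$, note that

$$W_T(u)+\varsigma(D(\rho+u)-D(\rho))\le\|B_T+D\|-\varsigma(B_T+D)(\rho).$$

The right side is nonnegative, and by (21) it has the bounded mean $e_T+\mathbf Ed_T$. So the process $\varsigma(D(\rho+\cdot)-D(\rho))$ is locally bounded above in probability. By symmetry it is also locally bounded below. Convolution with $K$ then makes $A_T$ tight in $C(\mathbb R)$.

Pass to a subsequence realizing $\liminf e_T$ along which the variables converge jointly. Denote the limit by $(x,t_0,g,z,M,V,A)$. The variable $x$ has density $w$. We check the hypotheses of Lemma 3 conditionally on $x$, for almost every $x\in I_j$, with the $j$-th triple.

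*(a).* Before the limit, let $V^+$ be the increments of $V$ from its maximum point. That point is uniform and independent of $V^+$. Hence the law of $(\rho,V_T)$ has density

$$2\cdot\mathbf 1\{V^+(-\rho)<\tfrac12\min V^+\}$$

with respect to the product of the uniform law and the law of $V^+$.

Average this density in $\rho$ over cells of length $2^{-m}T$. The change in $L_1$ is at most four times the supremum, over $|u|\le2^{-m}T$, of the probability that $V(0)$ and $V(u)$ lie on different sides of the midrange of $V$. This tends to zero as $T\to\infty$ and then $m\to\infty$, because $V(T\cdot)/\sqrt T$ converges to a Brownian bridge.

Under the averaged law, given the cell, $\rho$ is uniform in it, $\varsigma$ is fair, and $\rho,\varsigma,V_T$ are independent. They are also independent of $X,N,D$. Letting $T\to\infty$ and then $m\to\infty$, with martingale convergence, gives the stationarity, symmetry and independence in (a). The limit $(z,M)$ is Gaussian and independent of $x$, and its spectral densities show that $M$ is a linear filter of $z$.

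*(b).* The processes $g_j$ and $Z^{(s+1)}$ are stationary, symmetric, and independent of each other and of $B_T$. So (b) follows from Lemma 2 and (20).

*(c).* Ignore the negligible conditioning of Step 2, and put $(g_j^*,z_j^*)=\varsigma S_\rho(g_j,z_j)$. This pair is independent of $(\rho,\varsigma)$, and its law does not depend on $T$. By (19), it is conditionally independent of $(x_T,A_T)$ given $y_j^*=g_j^*+z_j^*$. That is, for bounded continuous $\phi$ and $\Phi$,

$$\mathbf E\,\phi(g_j^*,z_j^*)\Phi(y_j^*,x_T,A_T)=\mathbf E\,\bar\phi(y_j^*)\Phi(y_j^*,x_T,A_T),$$

where $\bar\phi(y_j^*)=\mathbf E[\phi(g_j^*,z_j^*)|y_j^*]$. The function $\bar\phi$ does not depend on $T$ and can be approximated in $L_1$ by bounded continuous functions. The identity therefore passes to the limit, and (20) gives (c).

*Step 4: conclusion.* We have

$$\|B_T+D\|-\varsigma B_T(\rho)-\varsigma(K*D)(\rho)\ \ge\ \sup_u(K*W_T+A_T)(u)\ \ge\ K*W_T(0).$$

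By (21), the left side has mean $e_T+\mathbf Ed_T$. By (15), $\mathbf Ed_T\to\mathbf EW(t_0)$. Using (16) and Fatou's lemma, we obtain

$$\liminf e_T\ge\mathbf E\Gamma-\mathbf EW(t_0)-C\delta^{1/4}.$$

For $x\in I_j$ apply Lemmas 3 and 1. For the remaining $x$ use $\Gamma\ge0$, (15) and (18). Letting $\delta\to0$ gives

$$\liminf e_T\ge-\sum_j(\kappa q_j^{-\gamma}+\eta)\int_{I_j}w-(C(\lambda)\eta)^{1/2}.$$

Now use (17) and (18), and let $\eta\to0$ and then $Q'\uparrow Q$. □

### Proof of Proposition 1

Let $G_0$ be the distribution function of $p_0$, and put $\pi_0=w(G_0)p_0$ and $\mu=Q^{-\gamma}J(p_0)$. Let $q$ be proportional to $(\pi_0p_0^{1/2+\gamma})^{1/(1+\gamma)}$, with $\int q=Q$. On $\{\pi_0>0\}$ put $a_0=(p_0/q)^{2\gamma}$ and $b_0=(p_0a_0)^{1/2}$. Direct calculation gives

$$\int\pi_0b_0=\mu,\qquad\pi_0a_0^{2s+2}/b_0\equiv\mu/Q. \tag{22}$$

Make the following choices, in this order:

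1. Fix a rule satisfying (6) with a small $\eta_1$ in place of $\eta$.
2. Choose $I\subset\{\pi_0>0\}$ carrying almost all of $\int\pi_0b_0$.
3. Choose step functions $a,b$ uniformly close to $a_0,b_0$ on $I$, and a small $r_0$.

Let $G$ be the distribution function of $p$. The maximum point $t_\epsilon$ of $|B\circ G_\epsilon|$ has a density converging uniformly to $\pi=w(G)p$. For $t_\epsilon\in I$, put

$$g_\epsilon(u)=\iota\,a^{s+1}b^{-1}\theta_\epsilon^{(s+1)}(t_\epsilon+hau),$$

with $a,b$ evaluated at $t_\epsilon$. These processes are tight in $\mathcal H$. Pass to a subsequence along which $(t_\epsilon,g_\epsilon)$ converges in law to $(t,g)$.

Shifting $t_\epsilon$ by a constant of order $h$ changes its law by $o(1)$ in total variation. Hence, given $t$, the process $g$ is stationary. It is symmetric because of the factor $\iota$. By Fubini's theorem and lower semicontinuity,

$$\mathbf E\Big[\mathbf 1_I(t)b(t)\int_0^1g^2\Big]\le Q\sup_I(\pi a^{2s+2}/b). \tag{23}$$

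Consider $\epsilon\|B\|$ minus the loss, divided by $\epsilon\sqrt h$. This gain is bounded, since the correction is $O(\epsilon\sqrt h)$. By Lemma 2, only the sign $\iota$ and the points $t'$ with $G_\epsilon(t')-\tau=O_P(h)$ matter in the supremum. Since $\Delta$ is odd and $h^{s+1/2}=\epsilon$, the gain converges in law to

$$\mathbf 1_I(t)\,b(t)\inf_u\big\{cR(u)-\Delta(S_u(g-cR^{(s+1)}))\big\},\qquad c=\frac{(p(t)a(t))^{1/2}}{b(t)}.$$

The convergence in Lemma 2 is in total variation, so $R$ is independent of $(t,g)$.

Our choices make $c$ uniformly close to 1. Because $\Delta$ is bounded and Lipschitz, and by (4), replacing $c$ by 1 changes the mean by an arbitrarily small amount, uniformly in $g$. After this replacement, (6) and (23) bound the mean from below by

$$((1+\gamma)\kappa-\eta_1)\int_I\pi b-\gamma\kappa Q\sup_I(\pi a^{2s+2}/b).$$

By (22), this is arbitrarily close to $\kappa\mu$. □

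### Proof of Theorem 4

The class $\mathcal F(Q)$ is compact in the uniform norm, and $J$ is continuous and positive on it. Hence $0<C_s(Q)<\infty$.

*Upper bound.* Fix $\eta>0$ and $f_0\in\mathcal F(Q)$. Choose $Q_0>Q-\|f_0^{(s)}\|_2^2$ with $\kappa Q_0^{-\gamma}J(f_0)\ge C_s(Q)-\eta$.

Within $\mathcal F(Q)$, uniform convergence implies weak convergence of the $s$-th derivatives. So $\|(f-f_0)^{(s)}\|_2^2\le Q_0$ for $f$ in a neighbourhood of $f_0$. Take $\epsilon=n^{-1/2}$ and the estimator

$$F_n+C_\epsilon(F_n-F_0),$$

with the correction given by Proposition 1 for $(f_0,Q_0)$. Use (9), the Lipschitz property of (8), and compactness. On a possibly smaller neighbourhood of $f_0$, the risk is uniformly at most

$$\epsilon\mathbf E\|B\|-\epsilon\sqrt h\,(C_s(Q)-2\eta+o(1)).$$

Cover $\mathcal F(Q)$ by finitely many such neighbourhoods. The map $F\mapsto f$ is uniformly continuous on the class. So the first $\lceil\log n\rceil$ observations suffice to select a neighbourhood containing $f$, with probability tending to one uniformly. Apply the corresponding estimator to the remaining observations. A wrong selection costs only $O(\epsilon\sqrt h)$, and the reduction of the sample costs $O(n^{-3/2}\log n)$.

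*Lower bound.* By smoothing and mixing with the uniform density, the infimum defining $C_s(Q)$ may be restricted to smooth positive $f_0$ with $\|f_0^{(s)}\|_2^2<Q$. Fix such an $f_0$ and $0<Q'<Q-\|f_0^{(s)}\|_2^2$. Put

$$v=f_0^{2s+1}\circ F_0^{-1},\qquad\epsilon^{-2}=n'=n+n^{2/3}.$$

For $\theta\in\Theta_\epsilon(v,Q')$, let $F=F_0+\theta\circ F_0$. By interpolation, $\|\theta'\|\to0$ and $\|\theta^{(j)}\|_2\to0$ for $j\le s$, uniformly. Hence

$$\|f^{(s)}\|_2^2=\|f_0^{(s)}\|_2^2+\int v|\theta^{(s+1)}|^2+o(1),$$

so $f\in\mathcal F(Q)$ for large $n$. Estimating $F$ is equivalent to estimating $\theta$ from a sample with density $1+\theta'$.

We simulate this sample from (1), following the binning method of Carter [5]. Add an independent Gaussian linear function to $Y$, so that its noise becomes a Brownian motion. Divide $[0,1]$ into $m=\lceil T^{7/4}\rceil$ equal cells. The increments yield independent normal variables with variance $n'/m$ and means $\nu_i=n'\int_{\text{cell }i}(1+\theta')$. Round them to nonnegative integers.

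By Stirling's formula, the squared Hellinger distance between a rounded $N(\nu,\nu)$ variable and a Poisson$(\nu)$ variable is $O(1/\nu)$. The change of variance contributes $O((m\nu_i/n'-1)^2)$.

Distribute the points of each cell independently, with the triangular density of half-width $1/m$ about its midpoint, on the circle. For Poisson counts this produces a Poisson process with intensity $n'\tilde f$, where $\|\tilde f-1-\theta'\|_2\le Cm^{-2}\|\theta'''\|_2$. So the squared Hellinger distance from the Poisson process with intensity $n'(1+\theta')$ is at most

$$C\big(m^2/n+m\|\theta'\|_2^2+nm^{-4}\|\theta'''\|_2^2\big)\le C\big(T^{-3/2}+T^{-5/4}+T^{-1-2/s}\big)\log^2T.$$

Here we used $s\ge2$, $n\asymp T^{2s+1}$ and $\|\theta'''\|_2\le C\|\theta'\|_2^{1-2/s}$. Keeping $n$ of the points at random, we obtain the required sample up to total variation $O(T^{-1/2-c})$, for some $c>0$.

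Apply an estimator to the simulated sample, and truncate it pointwise to $Y(t)\pm\epsilon\log T$. On $\{\|B\|\le\log T\}$, truncation does not increase the loss and bounds it by $2\epsilon\log T$. The complementary event contributes negligibly. The randomization can be removed by convexity of the loss. Therefore

$$r_\epsilon(\Theta_\epsilon(v,Q'))\le r_n+o(\epsilon\sqrt h).$$

Finally, $\epsilon=n^{-1/2}+o(\epsilon\sqrt h)$, and a change of variables gives $(\int(wv^\gamma)^{1/(1+\gamma)})^{1+\gamma}=J(f_0)$. Apply Theorem 2 and optimize over $Q'$ and $f_0$. □

### Proof of Proposition 2

It suffices to consider values of $\epsilon$ for which the maximal risk is at most $\epsilon\mathbf E\|B\|$. For a suitable $c>0$ and every $m\ge1$, the function

$$cm^{-s-3/2}\sum_{m\le k<2m}(\cos2\pi kt-1)$$

belongs to $\Theta(Q)$. Its bias consists of frequencies at least $m$ and a constant $\beta_m\ge cm^{-s-1/2}(1-x_m)$. The risk is at least $\beta_m$, so

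$$1-x_m\le C(mh)^{s+1/2},\qquad m\ge1. \tag{24}$$

In particular, $x_k\to1$ for each fixed $k$.

Fix $\eta>0$ and take $m=\lceil T/\eta\rceil$. Suppose that $\beta_m/\epsilon\to\beta>0$ along a subsequence. Convolve the error with a Fejér kernel of fixed order, let $\epsilon\to0$, and then let the order grow. The lower limit of the risk divided by $\epsilon$ is then at least $\mathbf E\|B+\beta\|$. This exceeds $\mathbf E\|B\|$, because the midrange of $B$ is symmetric and charges every neighbourhood of zero. We have reached a contradiction, so $x_m\to1$.

Together with (24) and monotonicity, this gives $x_k\ge(1-k/m)_+$ for all $k$, once $\epsilon$ is small. Let $\Phi_m$ be the Fejér kernel with these weights. By the contraction principle, the risk at $\theta=0$ is at least

$$\epsilon\,\mathbf E\|\Phi_m*B-(\Phi_m*B)(0)\|.$$

Evaluate the function inside the norm at $\tau$, and use $\mathbf ER_1(u)\le\sqrt{3|u|}$. The risk is then at least

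$$\epsilon\Big(\mathbf E\|B\|-C\int_{-1/2}^{1/2}\Phi_m(u)|u|^{1/2}du\Big)\ge\epsilon\mathbf E\|B\|-C\epsilon\sqrt{\eta h}.$$

Since $\eta$ is arbitrary, the proposition follows. □
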